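# Inverting a Steady-State with Teleportation: The Price of Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar, Tomkins, Vassilvitskii, and Vee showed how to recover the transitions of a score-driven random walk from its steady state, and proposed adding teleportation to the model. We study how far their results extend when the number of clicks between teleportations follows a fixed, known law with finite mean and rational parameters.

The steady state determines the edge traffic on every graph if and only if the law is memoryless after the first click. We measure the departure from this condition by a number κ ∈ [1, ∞]. For finite κ, an attainable steady state can be matched at every node within a factor κ + ε in polynomial time. Every constant factor below √κ is NP-hard, even on unweighted graphs with uniform teleportation.

For laws with finite κ and a monotone stopping rate, including all finite mixtures of PageRank surfers, the optimal approximation ratio is exactly κ unless P = NP. This result allows arbitrary teleportation vectors and targets that are only nearly attainable. Finally, if the teleportation probability is bounded away from 0 and 1 and has variance σ² across sessions, the best ℓ₁ error achievable in polynomial time on attainable targets is Θ(σ²) unless P = NP.

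## 1. INTRODUCTION

Many websites publish how often each item is visited, but not how visitors move between items. Kumar et al. [12] showed that the first can reveal the second. If users choose among links in proportion to hidden scores of the destinations, then the steady state determines the transition matrix, and suitable scores can be computed efficiently.

The users in that model never stop clicking, and the paper closes by proposing the study of teleportation. One memoryless teleportation rate, as in PageRank, turns out to be harmless. However, measured rates differ from user to user [8], and measured session lengths are not geometric [10]. This raises the following question:

*For which session-length laws can a steady state still be inverted, and how accurately?*

We keep the rest of the model intact. All users share the same graph and scores, session length is independent of the pages visited, and its law is known. We assume that the law has finite mean and rational parameters.

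Our answer uses one quantity. Consider two users who have each clicked at least once, and compare their chances of making k further clicks. The *memory* κ of the law is the supremum of the ratio of these chances, so κ = 1 means that the law is memoryless after the first click. We prove the following.

1. If κ = 1, the edge traffic is unique and inversion takes polynomial time. For every law with κ > 1, uniqueness fails and inversion is NP-hard (Theorems 4, 6, and 7).
2. On attainable targets, a per-node error factor of κ + ε can be guaranteed in polynomial time when κ is finite. Every constant factor below √κ is NP-hard (Theorems 4 and 7).
3. If κ is finite and the stopping rate is monotone, the optimal approximation ratio for the best per-node error factor is exactly κ, unless P = NP. Here the teleportation vector is part of the input, and the hard targets are attainable up to a factor 1 + ε (Theorem 8).
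4. If sessions draw their teleportation probability from [γ, 1 − γ] with variance σ², the best ℓ₁ error achievable in polynomial time on attainable targets is Θ(σ²), unless P = NP. The constants depend only on γ (Corollary 10).

All the upper bounds come from fitting a memoryless model by a linear program and then solving the bipartite problem of [12]. The lower bounds are our main contribution.

Two examples illustrate the results. Suppose half of the sessions teleport with probability 0.1 at each step, and half with probability 0.2. The optimal approximation ratio is then 17/9. As the two rates approach each other, the ratio tends to 2, although it is 1 when they coincide. Suppose instead that all sessions use one rate but are cut off after a hundred clicks. Then κ = ∞, and no constant factor is achievable unless P = NP.

## 2. RELATED WORK

Steady-state inversion is due to Kumar et al. [12]. With proportional choices it is a matrix scaling problem, a connection developed by Qu et al. [15], so high-accuracy scaling algorithms apply [13, 16]. Bolzern et al. [4] point out that the scores can fail to be unique up to scale even when the transitions are unique. We therefore state uniqueness in terms of edge traffic.

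The closest positive result is ChoiceRank, by Maystre and Grossglauser [14]. It handles sessions of any length, given the numbers of both arrivals and departures at every node. In our setting the arrivals are known exactly and the departures are not. Our results quantify the worst-case cost of losing the departure counts.

The forward model is well studied. Baeza-Yates, Boldi, and Castillo [1] considered PageRank with general damping functions, and Constantine and Gleich [5] considered random teleportation parameters. On the inverse side, Berend [3] gives a practical method for fitting transitions to a target PageRank. Gupta et al. [9] prove hardness of matching target PageRank values by adding a limited number of edges. Both use one teleportation rate.

The closest hardness result that we know is by Bahmani et al. [2]. They show that optimizing a stationary policy in a Markov decision process with two discount factors is NP-hard. Their problem has a free choice of action at every state and a reward to maximize. Ours has one score per node and prescribes the whole occupancy vector. We know of no earlier classification of session-length laws for inversion, or of approximation thresholds for it.

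## 3. PRELIMINARIES

Let G = (V, E) be a directed graph on n nodes with positive edge weights, in which every node has an out-edge. Positive scores s define the transition matrix

$$T_s(i,j)=\frac{w_{ij}s_j}{\sum_{j'} w_{ij'}s_{j'}}.$$

A *session* starts at a node drawn from a teleportation vector v. It makes L clicks according to $T_s$, where L is independent of the walk, and then a new session starts. Write $a_t=\Pr[L\ge t]$, and assume that $a_1>0$ and $m=\sum_{t\ge0}a_t<\infty$. The long-run distribution of visits is

$$\pi_s=\frac1m\sum_{t\ge0}a_t\,vT_s^t .$$

The *age* of a visit is the number of clicks made so far in its session.

**PROBLEM 1 (INVERSION WITH TELEPORTATION).** *Fix the law of L. Given rational G, v, and a positive distribution p, find an R-solution with R ≥ 1 as small as possible. An R-solution is a score vector s with $p_j/R\le\pi_s(j)\le Rp_j$ for all j.*

The target p is *attainable* if a 1-solution exists. We write $R^*$ for the infimum of the possible values of R.

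**DEFINITION 2 (MEMORY).** *For x ≥ 1 with $a_x>0$, let $r_k(x)=a_{x+k}/a_x$. The memory of the law is*

$$\kappa=\sup_{k,x,x'\ge1}\frac{r_k(x)}{r_k(x')},$$

*where 0/0 = 1 and a positive number divided by 0 is ∞. The law is monotone if $r_1(x)$ is monotone in x.*

Thus κ = 1 exactly when $r_1$ is constant. The next lemma, a version of Hyers's stability argument [11], shows that finite memory keeps a law close to a geometric one.

**LEMMA 3.** *If κ < ∞, there are β ∈ [0, 1) and positive numbers $h_t$ such that $a_t=h_t\beta^{t-1}$ for t ≥ 1 and*

$$\Lambda:=\sup_t h_t/\inf_t h_t\le\kappa .$$

*If the law is monotone, then $h_t$ is monotone and Λ = κ.*

PROOF. If $a_2=0$, take β = 0 and $h_t=a_1$. Otherwise, finiteness of κ forces every $a_t$ to be positive.

Let $l_k=\inf_x r_k(x)$ and $u_k=\sup_x r_k(x)\le\kappa l_k$. The first sequence is supermultiplicative and the second is submultiplicative. By Fekete's lemma their k-th roots have a common limit β > 0, and $l_k\le\beta^k\le u_k$. Hence $h_{x+k}/h_x=r_k(x)/\beta^k$ lies in [1/κ, κ]. Since $a_t\to0$, we have β < 1.

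If $r_1(x)=\beta h_{x+1}/h_x$ is monotone, its limit must be β, because h is bounded away from 0 and ∞. So h is monotone. In the product $r_k(x)/r_k(x')=(h_{x+k}/h_x)(h_{x'}/h_{x'+k})$, one factor is then at most 1 and the other is at most Λ. □

Throughout, we assume that each $a_t$ and m are rational, and that β is rational when κ is finite.

Our main example is a *mixture*, in which each session draws its own continuation probability b ∈ (0, 1). Then $a_t=\mathbb E[b^t]$, and $r_1$ is nondecreasing by the Cauchy–Schwarz inequality. If b takes finitely many values, then $\beta=b_{\max}$ and

$$\kappa=\frac{\mathbb E[b]}{b_{\max}\Pr[b=b_{\max}]}.$$

Besides the NP-hardness of 3-coloring, we use three known results.

* **Scaling [13, 16].** Let F be a nonnegative rational function on E, with out-sums o and in-sums y. Scores with $\|oT_s-y\|_1\le\xi$ can be found in time polynomial in the input size and log(1/ξ). (Zero rows are dropped, and zero columns receive sufficiently small scores.) This is the consistent bipartite problem of [12].
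* **Vertex cover [6].** For every ξ > 0 there is a d for which the following is NP-hard. Given a d-uniform hypergraph on q vertices, distinguish whether some vertex cover has size at most ξq or every cover has size at least (1 − ξ)q.
* **3SAT [7].** It is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a tenth of the clauses.

## 4. SOLVABILITY AND UNIQUENESS

A small example shows what memory can do. Let every session make exactly two clicks, starting at node 1 or node 2 with equal probability, in the graph

1→4, 1→5, 2→3, 3→4, 3→6, 4→5, 5→6, 6→6.

For τ ∈ (0, 1), set $s_4=1$, $s_5=(1-\tau)/\tau$, and $s_6=\tau/(1-\tau)$. The sessions 1→4→5 and 2→3→6 each have probability τ/2. The sessions 1→5→6 and 2→3→4 each have probability (1 − τ)/2. The steady state is uniform for every τ, so it says nothing about the choice made at node 1.

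### 4.1 Reduction to the bipartite problem

**THEOREM 4.** *Fix the law and ε > 0.*

*(i) If κ < ∞, a $(1+\varepsilon)\Lambda R^*$-solution can be found in polynomial time. If κ = 1, the time is also polynomial in log(1/ε).*

*(ii) For any rational β ∈ [0, 1) and h > 0, let $\Delta=\frac1m\sum_{t\ge1}|a_t-h\beta^{t-1}|$. If p is attainable, scores with $\|\pi_s-p\|_1\le2\Delta+\varepsilon$ can be found in polynomial time.*

PROOF. In part (i), take β from Lemma 3. Let $y(s)=\sum_{t\ge1}\beta^{t-1}vT_s^t$, which satisfies $y(s)=(v+\beta y(s))T_s$. Let $\mathcal Y$ be the polytope of vectors y for which some F ≥ 0 on E has out-sums v + βy and in-sums y. Every y(s) belongs to $\mathcal Y$.

Conversely, for rational $y\in\mathcal Y$, scaling gives s with $\|(v+\beta y)T_s-y\|_1\le\xi$. Since

$$y(s)-y=\big((v+\beta y)T_s-y\big)+\beta\,(y(s)-y)T_s,$$

we get $\|y(s)-y\|_1\le\xi/(1-\beta)$. It remains to choose y.

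For (i), take rationals $h^-\le\inf h_t$ and $h^+\ge\sup h_t$ whose ratio Λ′ is close to Λ. If κ = 1, take both equal to $a_1$. For all s,

$$v+h^-y(s)\le m\pi_s\le v+h^+y(s).$$

Whenever an R-solution exists, the following linear program is therefore feasible:

$$y\in\mathcal Y,\qquad v+h^-y\le Rmp,\qquad v+h^+y\ge mp/R .$$

Find a nearly smallest feasible R by bisection. Any solution satisfies $v+h^+y\le\Lambda'Rmp$ and $v+h^-y\ge mp/(\Lambda'R)$. Taking ξ to be a sufficiently small multiple of $\varepsilon\min_jp_j/R$ proves (i).

For (ii), every s satisfies $\|\pi_s-(v+hy(s))/m\|_1\le\Delta$. Minimize $\|p-(v+hy)/m\|_1$ over $\mathcal Y$. The minimum is at most Δ because p is attainable, and the triangle inequality finishes the proof. □

### 4.2 Feeders and valves

We now extend the six-node example to every law with κ > 1. The graphs in this subsection are unweighted, and teleportation is uniform.

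It is convenient to let each node launch η sessions. The *load* of a node is the expected number of visits it receives, and its *inflow* counts only visits of positive age. The load vector is $\eta nm\,\pi_s$, so the total load does not depend on s. Each graph has a *sink* ⊥, whose only out-edge is a self-loop.

A *type* A is a positive rational probability vector on the ages 1, …, D, for some D with $a_D>0$. Write $r_k(A)=\sum_xA_xr_k(x)$.

A *feeder* of type A and mass M has levels 1, …, D, with $MA_x/(\eta a_x)$ nodes on level x. Each node on level x > 1 links to one fixed node on level x − 1. Each node on level 1 links to the same set of outside nodes, called the *outlets*. No edge enters the feeder from outside.

A session launched on level x reaches an outlet at age x, with probability $a_x$. So the feeder delivers M visits with age distribution A, and every age is divided among the outlets in proportion to their scores. The loads inside the feeder do not depend on s.

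Each construction uses a fixed set of types, and masses with a fixed denominator. We can therefore take η to be an arbitrarily small constant that makes all level sizes integers.

Since κ > 1, there are ages x, x′ with $\delta=r_1(x)-r_1(x')>0$. Let D = max(x, x′) and N = ⌈2/δ⌉. Let Q be the average of the uniform distribution on 1, …, D and the point mass at x′. Obtain P from Q by moving mass 1/(Nδ) ≤ 1/2 from x′ to x. Then P and Q are types, and

$$r_1(P)-r_1(Q)=1/N.\tag{1}$$

A *valve* of capacity C into a node u has nodes $g_0,\dots,g_{4N-1}$, and we put $g_{4N}=\bot$. For 1 ≤ i ≤ 4N, it has a feeder of mass C with outlets $g_{i-1}$ and $g_i$. This feeder has type P for odd i and type Q for even i. Each $g_i$ has one out-edge, which goes

* to $g_0$, if i is odd and i < 2N;
* to u, if i is odd and i > 2N;
* to ⊥, if i is even.

**LEMMA 5.** *Let $\mu=\eta a_1+Cr_1(Q)$. For every τ ∈ (0, C), and whatever the other scores are, the scores of $g_0,\dots,g_{4N-1}$ can be set so that the valve delivers Nμ + τ visits to u. Under these scores, $g_0$ has load η + C + Nμ, and each of $g_1,\dots,g_{4N-1}$ has load η + C.*

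PROOF. Working back from ⊥, set $s(g_i)/s(g_{i-1})=\tau/(C-\tau)$. Feeder i then sends τ to $g_i$ and C − τ to $g_{i-1}$. Thus $g_i$ has inflow C for 0 < i < 4N. By (1), the number of clicks leaving an odd node is

$$\eta a_1+\tau r_1(P)+(C-\tau)r_1(Q)=\mu+\tau/N .$$

Exactly N odd nodes link to u, and N link to $g_0$. So u receives Nμ + τ, and $g_0$ receives (C − τ) + (Nμ + τ). □

The valve thus varies its output without changing any of its own loads. We use this to hide scores.

A *dial* is a node whose only out-edge goes to ⊥, and whose inflow comes from feeders of total mass C and from one valve of capacity C. Each of these feeders has another outlet, so together they deliver some X ∈ (0, C). Setting τ = C − X gives the dial load η + C + Nμ, regardless of its score.

### 4.3 Uniqueness

**THEOREM 6.** *The steady state determines the expected number of clicks per session on every edge, for all G and v, if and only if κ = 1.*

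PROOF. Let κ = 1. Then $y(s)=(m\pi_s-v)/a_1$ is determined by the steady state. The traffic on (i, j) is $a_1F_{ij}$, where $F_{ij}=(v_i+\beta y_i(s))T_s(i,j)$, so both marginals of F are determined.

The usual uniqueness argument for scaling now applies. Two candidates F and F′ have the same support, on which $\log(F_{ij}/F'_{ij})$ is a function of i plus a function of j. Hence $\sum(F_{ij}-F'_{ij})\log(F_{ij}/F'_{ij})=0$, which forces F = F′.

If κ > 1, take a single valve into ⊥. By Lemma 5, the loads outside ⊥ do not depend on τ. The total load is fixed, so the load of ⊥ does not either. The traffic from the feeders to their outlets does depend on τ. □

## 5. LOWER BOUNDS

We specify each target p by unnormalized loads. Feeder nodes, valve nodes, and dials always receive the constant loads computed in Section 4.2. The sink receives the remainder of the total load. If this remainder is not positive, the completeness argument shows that the input to the reduction is a no-instance, and we reject it.

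Each soundness proof extracts a coloring, cover, or assignment by comparing scores. Consequently, finding good scores is also hard when they are promised to exist.

### 5.1 Arbitrary laws

**THEOREM 7.** *Fix a law and a constant R with 1 ≤ R < √κ. It is NP-hard to distinguish attainable targets from targets with no R-solution. This holds on unweighted graphs of out-degree at most three with uniform teleportation.*

We encode colors in the scores of dials. A properly colored edge attracts users who are likely to keep clicking, and a monochromatic edge attracts users who are likely to stop.

PROOF. Choose k, x, x′ with $r_k(x)>R^2r_k(x')$. Take types A and B close enough to the point masses at x and x′ that $\rho_A=r_k(A)$ and $\rho_B=r_k(B)$ satisfy $\rho_A>R^2\rho_B$. Choose a rational θ < 1 and a positive integer W with

$$\theta\rho_A>R^2(\rho_B+12\rho_A/W).\tag{2}$$

In particular, 12/W < θ.

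*Construction.* Let H be an instance of 3-coloring with no isolated vertices. Create a dial $u_{z,c}$ for every vertex z and color c. For each edge {z, z′}, create a path $\lambda_0\to\dots\to\lambda_k\to\bot$ and nine feeders, one for each pair of colors (c, c′). The feeder for (c, c′) has outlets $\lambda_0$, $u_{z,c}$, and $u_{z',c'}$. It has type A and mass 2 if c ≠ c′, and type B and mass W if c = c′.

If $\lambda_0$ receives X visits of type A and Y visits of type B, the load of $\lambda_i$ is

$$\eta(a_0+\dots+a_i)+Xr_i(A)+Yr_i(B),\tag{3}$$

where $r_0=1$. Its target is the value of (3) at X = θ and Y = 1 − θ.

*Completeness.* Given a proper coloring and Ω ≥ 1, give $u_{z,c}$ score 1 if z has color c, and score Ω otherwise. For each edge, a unique score of $\lambda_0$ makes X + Y = 1. By symmetry, the resulting X is the same for all edges, and it is continuous in Ω.

At Ω = 1 we have X = 12/(12 + 3W) < θ. For every Ω, the feeder of the true color pair sends $2s(\lambda_0)/(s(\lambda_0)+2)\le1$, so $s(\lambda_0)\le2$. Every type-B feeder has an outlet of score Ω, so Y ≤ 6W/Ω. Thus X → 1 as Ω → ∞, and some Ω gives X = θ.

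Now set the valves. Every load outside ⊥ meets its target, and therefore so does the load of ⊥.

*Soundness.* Given an R-solution, give each vertex z a color c that minimizes $s(u_{z,c})$. Suppose an edge has color c at both ends. Among its nine feeders, the one for (c, c) sends the largest fraction of its mass to $\lambda_0$. Hence X ≤ 12Y/W.

The upper bound on the load of $\lambda_0$ gives Y ≤ R(1 + η). By (3), the load of $\lambda_k$ is at most

$$\eta(k+1)+R(1+\eta)(\rho_B+12\rho_A/W).$$

By (2), this is less than $\theta\rho_A/R$ for small η. The target of $\lambda_k$ is at least $\theta\rho_A$, a contradiction. □

When κ = ∞, the theorem excludes every constant factor. By Lemma 3, this covers power-law tails and all bounded laws that allow a second click.

The bound √κ is exact for some laws. For t ≥ 1, let $a_t=4^{-t}$ when t is odd and $a_t=2\cdot4^{-t}$ when t is even. Then Λ = 2 and κ = 4, so Theorems 4 and 7 meet.

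### 5.2 The exact ratio for monotone laws

For monotone laws, it is the upper bound κ that is exact.

**THEOREM 8.** *Fix a monotone law with 1 < κ < ∞, a constant R with 1 < R < κ, and ε with 0 < ε < R − 1. It is NP-hard to distinguish instances with a (1 + ε)-solution from instances with no R-solution. The graphs are unweighted, and the teleportation vector is part of the input.*

In Theorem 7, a solution can split its error by overloading $\lambda_0$ and underloading $\lambda_k$. To prevent this, we make all tests draw on one conserved stream of traffic, so that their errors accumulate.

PROOF. By Lemma 3, $h_t$ converges monotonically to some $h_\infty>0$. Let $\omega_t=h_\infty/h_t$. Then

$$\omega_t\in[1/\kappa,\kappa],\qquad\omega_1\in\{1/\kappa,\kappa\},\qquad\omega_t\to1,\qquad r_1(t)\,\omega_{t+1}=\beta\omega_t.\tag{4}$$

Put ζ = (1/R − 1/κ)/2, and note that κ − R ≥ 2ζ. Fix an integer K ≥ 4κ²/ζ. Let ξ > 0 be a small rational constant. Below, O(·) hides only constants that depend on κ and R. Choose D so that $|\omega_t-1|\le\xi$ for t ≥ D, and call a visit *old* if its age is at least D.

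Take a vertex cover instance with parameter ξ. Suppose it has q vertices, hyperedges of size d, and I ≥ 1 incidences z ∈ e. Set

$$W=\lceil d/\xi\rceil,\qquad M=\lceil WI/\xi\rceil,\qquad S=qM+WI\le2qM .$$

*Construction.* The graph begins with a root followed by a path of D nodes. Then come KM stages, each containing the following nodes.

| Node | Out-neighbors | Discounted target |
|---|---|---|
| carrier $c_z$, for each vertex z | $u_z$ | M |
| carrier $c_{z,e}$, for each z ∈ e | $\lambda_z$ and all $u_{z'}$ with z′ ∈ e | W |
| source $f_z$ | $\lambda_z$ and $u_z$ | see below |
| test $\lambda_z$ | ⊥ | 1 |
| $u_z$ | first node of the stage's path | M |
| a path of D nodes | next node of the path | S each |

The last node of each path links to all carriers of the next stage. The final path links to ⊥.

The *depth* of a node other than a source or ⊥ is its distance from the root. Every edge between such nodes increases depth by one. The *discounted load* of such a node is its load divided by $\beta^{\text{depth}}$, and the table gives targets in these units.

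The root launches $S\beta^D/a_D$ sessions, so the initial path ends with discounted load S. Each source $f_z$ launches $\beta^{\text{depth}(\lambda_z)}/a_1$ sessions, so it delivers one discounted visit of age 1. The sink launches as many sessions as the root and sources together, and no other node launches any. The root, the initial path, and the sources have loads independent of s, and these are their targets. The instance has polynomial bit size.

*A conservation law.* Define the *weight* of a node as its discounted load, with each visit of age t counted $\omega_t$ times. By (4), a node of positive depth passes its weight to the next depth without loss, divided according to $T_s$.

Let $S_i$ be the weight at the end of stage i, with $S_0=\omega_DS$. Weight enters a stage at its sources and leaves at its tests, so

$$S_i=S_{i-1}+\sum_z\big(\omega_1-\operatorname{weight}(\lambda_z)\big).\tag{5}$$

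Every visit in a stage is old, except those from sessions launched at that stage's own sources. Also, (5) gives $S_i\le S_0+KMq\kappa=O(S)$ for all scores.

*Completeness.* Let Z be a minimal cover of size at most ξq, and let Ω = S/ξ. Give each carrier a score equal to its discounted target. Give $u_z$ score Ω² if z ∈ Z, and score 1 otherwise.

For z ∉ Z, give $\lambda_z$ score Ω. It receives a fraction Ω/(Ω + 1) of the output of $f_z$. It receives a fraction at most 1/Ω from each $c_{z,e}$, because e meets Z. Its discounted load is therefore 1 + O(ξ), and its weight is $\omega_1+O(\xi)$.

For z ∈ Z, minimality implies that z lies in a hyperedge. As the score of $\lambda_z$ grows, its discounted load rises continuously from 0 to more than 1. Proceeding stage by stage, choose the score that makes it exactly 1.

By (5), each stage changes the weight by O(ξq). Since KMq ≤ KS, we have $S_i=(1+O(\xi))S$ for all i. We now check the remaining targets.

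* The carriers receive only old visits and divide $S_{i-1}$ in proportion to their targets.
* Each $u_z$ receives weight (1 + O(ξ))M in old visits from $c_z$, and weight O(WI + 1) = O(ξM) from elsewhere.
* Each path node has weight $S_i$, of which at most κq = O(ξS) comes from visits that are not old.

Thus every load outside ⊥ is within a factor 1 + O(ξ) of its target. The sink carries at least half of the fixed total load, so the same holds there. For small ξ, this is a (1 + ε)-solution.

*Soundness.* Suppose that every cover has size at least (1 − ξ)q and that s is an R-solution. Fix a stage. Let Z consist of the vertices z for which $u_z$ has the largest score within some hyperedge e ∋ z. Then Z is a cover.

Take z ∈ Z and such a hyperedge e. Let φ be the fraction of the output of $f_z$ that goes to $\lambda_z$. The corresponding fraction for $c_{z,e}$ is at least

$$\frac{s(\lambda_z)}{s(\lambda_z)+d\,s(u_z)}\ge\frac{\varphi}{d}.$$

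This carrier has weight at least W/(κR), while the test has weight at most κR. Hence φ ≤ dκ²R²/W = O(ξ).

All other visits to $\lambda_z$ are old, so its weight differs from its discounted load by O(ξ). Tests outside Z have weight in [0, κR]. The average weight of the q tests therefore lies in [1/R − O(ξ), R + O(ξ)].

Take ξ small, and note that KM · ζq ≥ 2κ²S. If $\omega_1=1/\kappa$, then by (5) every stage lowers the weight by at least ζq. The final weight is negative, which is impossible. If $\omega_1=\kappa$, every stage raises the weight by at least ζq. The final weight is then at least 2κ²S, whereas an R-solution allows at most κRS. Both cases give a contradiction. □

### 5.3 Total error

The preceding results concern the worst node. We now show that, unless P = NP, error must also remain when it is summed over all nodes.

**THEOREM 9.** *Fix a law and ages x, x′ with $\delta=r_1(x)-r_1(x')>0$, and let D = max(x, x′). It is NP-hard to distinguish attainable targets from targets for which every s satisfies*

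$$\|\pi_s-p\|_1\ge2^{-17}\,\delta a_D/m .$$

*This holds on unweighted graphs of out-degree at most two with uniform teleportation.*

A valve carries traffic of order N times its capacity, which would dilute the error. We avoid this loss by letting N copies of a formula share their dials.

PROOF. Use P, Q, and N ≤ 3/δ from (1). Take a 3SAT formula with q clauses.

*Construction.* For each variable z, create nodes $u_{z,0},\dots,u_{z,N}$, each linking only to ⊥. The first and last are dials. The others have target η + 25 deg(z), where deg(z) is the number of occurrences of z.

For each layer i = 1, …, N and each clause, create a clause node linking to ⊥, and attach a valve of capacity C = 5/(2N) into it. For each literal of the clause, create a literal node with target η + 1 that links only to the clause node.

Each literal node is an outlet of two feeders, one of type P and mass 2, and one of type Q and mass 24. For the literal z, their other outlets are $u_{z,i-1}$ and $u_{z,i}$, respectively. For ¬z, these two outlets are exchanged.

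Let J be the set of in-neighbors of a clause node. It consists of three literal nodes and N valve nodes. If j ∈ J has inflow $X_j$ of type P and $Y_j$ of type Q, then by (1) the clause node has load

$$\eta+\sum_{j\in J}\big(\eta a_1+r_1(Q)(X_j+Y_j)\big)+\frac1N\sum_{j\in J}X_j.\tag{6}$$

Its target is the value of (6) when every j ∈ J meets its own target and $\sum_JX_j=3$.

*Completeness.* Given a satisfying assignment, let $s(u_{z,i})=96^{i}$ if z is true and $96^{-i}$ otherwise. Give each literal node the score that makes its inflow 1. The resulting flows are the same in all layers.

For 0 < i < N, each occurrence of z sends traffic to $u_{z,i}$ from one feeder of each type. These deliver 2 + 24 − 1 = 25 in total, as required.

The score of a literal node is at most that of the other outlet of its type-P feeder, since it takes at most half of that feeder's mass. A true literal therefore has $Y_j\le24/96$. So the sum X of $X_j$ over the three literals of a clause lies in [3/4, 3).

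Set the clause's valve to τ = (3 − X)/N, which lies in (0, C). Then $\sum_JX_j=X+N\tau=3$. After the valves of the dials are set, all targets are met.

*Soundness.* For arbitrary scores, let $e_j$ be the absolute error in the load of j. In layer i, call z true if $s(u_{z,i-1})<s(u_{z,i})$. For a no-instance, at least q/10 clauses are violated in every layer.

A false literal receives at least as large a fraction from its type-Q feeder as from its type-P feeder. Thus $X_j\le Y_j/12\le(1+e_j)/12$. Each valve node in J has $X_j\le C$. A violated clause therefore satisfies

$$\sum_JX_j\le\frac{11}4+\frac1{12}\sum_Je_j .$$

By (6), its load falls short of its target by at least $1/(4N)-2\sum_Je_j$. Hence the total error on the clause node and J is at least 1/(8N). These sets are disjoint across clauses and layers, so $\sum_je_j\ge q/80$.

It remains to normalize. The feeders have total mass 78qN at the literals, 10qN in the clause valves, and 312qN in the valves of the dials. A feeder of mass M has at most $M/(\eta a_D)$ nodes. There are at most 40qN² other nodes. With η ≤ 1/N, the total load is $\eta nm\le440\,qNm/a_D$. Therefore

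$$\|\pi_s-p\|_1\ge\frac{a_D}{35200\,Nm}\ge2^{-17}\,\frac{\delta a_D}{m}.\qquad\square$$

**COROLLARY 10.** *Fix a mixture in which b ∈ [γ, 1 − γ] has variance σ² > 0, where γ > 0. On attainable targets, ℓ₁ error $2\gamma^{-3}\sigma^2+\varepsilon$ is achievable in polynomial time for every ε > 0. Achieving error below $2^{-17}\gamma^3\sigma^2$ is NP-hard.*

PROOF. Taylor's theorem around $a_1=\mathbb E[b]$ gives

$$|a_t-a_1^t|\le\sigma^2\binom t2(1-\gamma)^{t-2}.$$

These bounds sum to $\sigma^2/\gamma^3$. Apply Theorem 4(ii) with $h=\beta=a_1$.

For the lower bound, take x = 2 and x′ = 1 in Theorem 9. If b′ is an independent copy of b, then

$$\delta a_2=\frac{a_1a_3-a_2^2}{a_1}\ge\tfrac12\,\mathbb E\big[bb'(b-b')^2\big]\ge\gamma^2\sigma^2 .$$

Finally, m ≤ 1/γ. □

## 6. CONCLUSIONS

Steady-state inversion keeps its uniqueness and, assuming P ≠ NP, its tractability exactly when teleportation is memoryless after the first click. For finite mixtures of PageRank surfers, fitting a memoryless model is nevertheless optimal in the worst case. It achieves the best possible approximation ratio, and the best possible ℓ₁ error up to a factor depending on the range of the rates.

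Several questions remain. For general laws with finite memory, and for exactly attainable targets, we locate the threshold only between √κ and Λ. The instances of Theorem 8 have exponentially small entries in v and p, and we do not know whether the ratio κ remains optimal under uniform teleportation. It would also be useful to know how many departure counts must be measured to make the problem tractable again.
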